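# From PRAXIS to PSPACE: Sharp Limits on Recovery Guarantees for Decision Tree Rashomon Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

PRAXIS approximates the Rashomon set of decision trees by discarding every split whose heuristic ("proxy") completion exceeds a budget. Its recovery guarantees are sufficient conditions for a given tree to survive this pruning. We determine how tight such conditions can be.

For every proxy, we approximate the least budget that recovers a tree $t$ with $|t|$ leaves within a factor $(3+\log_2|t|)/2$, using one proxy call per node. For the default proxy, with the depth part of the input, the constant $1/2$ is optimal unless P = NP. Given an optimal tree $t$, it is NP-hard to tell whether PRAXIS has recall one, or has recall zero even with $(1/2-\zeta)\log_2|t|$ times its budget, for any fixed $\zeta>0$. In the same setting, deciding recovery exactly is PSPACE-complete. Between these extremes, a budget slack of $1+\delta$ admits certificates of recovery with $n^{4+1/\delta}$ nodes on $n$ samples. An exponent of order $1/\delta$ is necessary under the nondeterministic exponential time hypothesis.

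## 1 Introduction

A Rashomon set collects the near-optimal models for a dataset. Conclusions drawn from an approximate Rashomon set depend on which models it omits. For decision trees, PRAXIS (Heile et al., 2026a) omits very few in experiments. It prunes with a fast single-tree heuristic, the proxy. It also refines budgets iteratively, so that an improvement on one side of a split pays for further search on the other.

Heile et al. explain recovery through a *frontier cut* condition (their Theorem 3.5). They also bound the extra budget that recovery needs in terms of the proxy's optimality gaps (their Corollary 3.6). They note that the frontier cut condition is not necessary, because it ignores iterative refinement. An exact condition appears in their appendix, but it refers to minima found during the run. We ask whether a condition can be both tight and easy to check.

Let $B^*(t)$ be the least budget at which PRAXIS returns the tree $t$. Our contributions are as follows. The upper bounds hold for every proxy. The lower bounds hold for the default proxy and every fixed level of its lookahead hierarchy, with unbounded depth.

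(1) We give a polynomial-time recovery condition that overestimates $B^*(t)$ by a factor of at most $(3+\log_2|t|)/2$. The frontier cut condition can overestimate it by $\Omega(\sqrt{|t|})$. Improving our constant $1/2$ is NP-hard.

(2) We prove that deciding whether PRAXIS returns a given tree is PSPACE-complete. Unless NP = PSPACE, no exact recovery condition has polynomial-size certificates. Membership in the true Rashomon set, for a given budget, takes only one evaluation of the objective.

(3) We show that any fixed slack $1+\delta$ restores polynomial-size certificates. Their exponent is $O(1/\delta)$, and this order is optimal under the nondeterministic exponential time hypothesis (NETH).

## 2 Related Work

**Rashomon Sets of Trees.** Exact enumeration is due to Xin et al. (2022) and Arslan et al. (2025). Babbar et al. (2025) introduced LicketySPLIT, on which the default proxy is based. ArborEnum (Heile et al., 2026b) extends PRAXIS to continuous features and shares subgraphs between budgets, which can change the output. Our results concern PRAXIS itself. We know of no earlier lower bound on its recovery conditions.

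**Hardness for Individual Trees.** Optimal trees are NP-hard to find (Hyafil and Rivest, 1976) and to approximate (Koch et al., 2024). Greedy heuristics fail on explicit examples (Blanc et al., 2021). Our question is different: an optimal tree is supplied, and the difficulty is to predict whether the search reaches it.

**Pebbling and Reconfiguration.** Our polynomial-time condition adapts the register allocation recursion of Sethi and Ullman (1970). Our PSPACE reduction reuses one gadget for all values of a universal variable, an idea from Gilbert et al. (1980). Lengauer and Tarjan (1982) trade extra pebbles for shorter strategies. Hirahara and Ohsaka (2026) show that approximate CSP reconfiguration moves from PSPACE-hard into NP as the approximation is relaxed. Predicting an algorithm's behavior is also known to be PSPACE-complete for the simplex method (Fearnley and Savani, 2015). None of these results covers proxy-guided search.

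**Trees and Wavelets.** We control information gain with the unbalanced Haar basis (Girardi and Sweldens, 1997). The link between tree splits and Haar coefficients goes back to Donoho (1997).

## 3 Methodology

### 3.1 Notation

A dataset $D$ has $n$ samples with binary features and labels. The objective $\mathrm{Obj}(t)$ of a tree is its number of errors plus $\gamma|t|$, for an integer $\gamma\ge0$. Trees have depth at most $d$. As in PRAXIS, splits with an empty side are excluded. The Rashomon set $\mathcal R$ consists of the trees within a factor $1+\varepsilon$ of the optimum.

A subproblem $u$ is a set $D_u$ of $n_u$ samples together with a remaining depth. The proxy value $P(u)$ is the objective of some tree for $u$. If that tree has a split, the proxy values of the two children are at most the objectives of its two subtrees.

**PRAXIS.** Let $F_u(B)$ be the least objective returned at $u$ with budget $B$, or $\infty$ if nothing is returned. PRAXIS keeps each leaf of objective at most $B$. A split with children $L,R$ *passes* if $P(L)+P(R)\le B$. For each passing split, PRAXIS computes

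$$a_0=P(L),\quad b_0=P(R),\qquad a_i=F_L(B-b_{i-1}),\quad b_i=F_R(B-a_i). \tag{1}$$

The returned set grows with $B$, and $F_u(B)\le P(u)$ whenever $B\ge P(u)$ (Heile et al., 2026a, Proposition A.1 and Theorem A.3). Both sequences are therefore nonincreasing. They stop at a *limit pair* $(a,b)$ with

$$a=F_L(B-b),\qquad b=F_R(B-a).$$

We call $B-b$ and $B-a$ the *final budgets* of $L$ and $R$. A tree with this root split is returned exactly when its objective is at most $B$ and both subtrees are returned at their final budgets. The default budget is $B_0=(1+\varepsilon)P(\mathrm{root})$.

**The Proxy Hierarchy.** The greedy proxy $P_0$ splits on a feature of maximum information gain and recurses. For $\ell\ge1$, the proxy $P_\ell$ takes the split minimizing $P_{\ell-1}(L)+P_{\ell-1}(R)$ and recurses with the same $\ell$.

Each proxy returns the better of the resulting tree and a majority leaf, and returns the leaf at once if it costs at most $2\gamma$. Each $P_\ell$ solves subproblems of remaining depth at most $\ell+1$ exactly. The default is $P_1$.

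**Setting for Lower Bounds.** Fix any $\ell\ge0$, any integer $\gamma\ge0$ and any rational $\varepsilon>0$. The proxy is $P_\ell$, with any deterministic polynomial-time tie-breaking rule. An instance is a triple $(D,d,t)$ in which $t$ is an optimal tree. We call it

- *complete* if PRAXIS with budget $B_0$ returns every tree of $\mathcal R$;
- *$\sigma$-empty* if PRAXIS with budget $\sigma B_0$ returns no tree of $\mathcal R$.

Thus $B^*(t)\le B_0$ on complete instances, and $B^*(t)>\sigma B_0$ on $\sigma$-empty ones. All proofs are in Appendix A.

### 3.2 Recovery Conditions

**Polynomial-Time Conditions.** For a node $u$ of $t$, let $o(u)$ be the objective of the subtree of $t$ at $u$. At a leaf, put $U(u)=o(u)$. At a node with children $L,R$, put

$$U(u)=\max\{P(L)+P(R),\ \min(U_{LR},U_{RL})\},$$

where $U_{LR}=\max\{U(L)+P(R),\ U(R)+o(L)\}$ and $U_{RL}$ is symmetric. The term $U_{LR}$ is enough to recover the left subtree first and then spend its savings on the right.

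**Theorem 3.1 (Logarithmic recovery condition).** *For every proxy and every tree $t$,*
$$B^*(t)\le U(\mathrm{root})\le \frac{3+\log_2|t|}{2}\,B^*(t).$$

For comparison, the frontier cut condition considers each internal node of $t$. It requires the budget to cover the proxy values of the node's two children and of all siblings along its path.

**Proposition 3.2 (Frontier cuts are loose).** *In the lower-bound setting, there are instances of arbitrarily large depth $d$, with $|t|=O(d^2)$, on which the frontier cut condition requires budget $\Omega(d)\cdot B^*(t)$.*

Our first lower bound matches Theorem 3.1, including the leading constant.

**Theorem 3.3 (The constant 1/2 is optimal).** *In the lower-bound setting, for every fixed $\zeta>0$, it is NP-hard to distinguish complete instances from $(1/2-\zeta)\log_2|t|$-empty instances. Hence $B^*(t)$ cannot be approximated within that factor in polynomial time unless P = NP.*

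**Conditions with Certificates.** A recovery condition might instead use a witness, such as a list of other trees whose discovery releases budget. Short witnesses cannot give an exact condition unless NP = PSPACE.

**Theorem 3.4 (Exact recovery is PSPACE-complete).** *In the lower-bound setting, deciding whether PRAXIS returns a given tree is PSPACE-complete. For every fixed $c>0$, it is PSPACE-hard to distinguish complete instances from $(1+n^{-c})$-empty instances.*

A constant amount of slack changes the situation.

**Theorem 3.5 (Short certificates under slack).** *For every proxy there is a verifier that takes an instance with an arbitrary tree $t$, a budget $B$ and a certificate. It runs in polynomial time, given calls to the proxy, and accepts only if $B\ge B^*(t)$. For every $\delta>0$, if $B\ge(1+\delta)B^*(t)$, it accepts some certificate with at most $n^{4+1/\delta}$ nodes.*

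NETH (Carmosino et al., 2016) states that, for some $c_0>0$, unsatisfiability of 3-CNF formulas on $N$ variables cannot be certified in nondeterministic time $O(2^{c_0N})$.

**Theorem 3.6 (The exponent has order $1/\delta$).** *Assume NETH and the lower-bound setting. There are $c,\delta_0>0$ such that the following holds for every rational $\delta\in(0,\delta_0]$. No nondeterministic algorithm running in time $O(|I|^{c/\delta})$ on instances of length $|I|$ accepts every complete instance and rejects every $(1+\delta)$-empty one.*

### 3.3 Construction Details

The lower bounds share one construction. We describe an abstract game with prescribed proxy values and then realize it as a dataset (Theorem A.3). PRAXIS may try any feature at any node, and the greedy proxy chooses its own splits, so the dataset must control both.

Four kinds of samples do this. *Guards* force the shape of every accurate tree. *Charges* encode the costs of the game. *Guides* make information gain follow the forced shape. *Steering points* determine which of several nearly identical features the greedy proxy prefers.

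The source of PSPACE-hardness is that (1) solves the same child at several budgets. A different subtree may succeed at each budget, and the final result may need all these successes. This implements a universal quantifier, while the choice of a split implements an existential one.

## 4 Conclusion

For the default proxy, polynomial-time recovery conditions lose a factor $(1/2+o(1))\log_2|t|$, and they cannot do better unless P = NP. Certificates reduce the loss to $1+\delta$, with verification exponent $\Theta(1/\delta)$ under NETH. Exact recovery is PSPACE-complete.

These are worst-case statements. The hard instances have growing depth and a small normalized penalty $\gamma/n$; at constant depth, PRAXIS itself runs in polynomial time. The results are compatible with the high recall observed in practice. They show that a tight, efficiently checkable explanation of that recall must use assumptions on the data or the parameters.

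## References

- Arslan, E., et al. SORTeD Rashomon sets of sparse decision trees: Anytime enumeration. arXiv:2511.03344, 2025.
- Babbar, V., McTavish, H., Rudin, C., and Seltzer, M. Near-optimal decision trees in a SPLIT second. ICML, 2025.
- Blanc, G., Lange, J., Qiao, M., and Tan, L.-Y. Decision tree heuristics can fail, even in the smoothed setting. arXiv:2107.00819, 2021.
- Carmosino, M., Gao, J., Impagliazzo, R., Mihajlin, I., Paturi, R., and Schneider, S. Nondeterministic extensions of the strong exponential time hypothesis and consequences for non-reducibility. ITCS, 2016.
- Donoho, D. CART and best-ortho-basis: A connection. *Annals of Statistics*, 1997.
- Fearnley, J. and Savani, R. The complexity of the simplex method. STOC, 2015.
- Gilbert, J., Lengauer, T., and Tarjan, R. The pebbling problem is complete in polynomial space. *SIAM Journal on Computing*, 1980.
- Girardi, M. and Sweldens, W. A new class of unbalanced Haar wavelets that form an unconditional basis for $L_p$ on general measure spaces. *Journal of Fourier Analysis and Applications*, 1997.
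- Heile, Z., McTavish, H., Babbar, V., Seltzer, M., and Rudin, C. From Rashomon theory to PRAXIS: Efficient decision tree Rashomon sets. ICML, arXiv:2606.00202, 2026a.
- Heile, Z., McTavish, H., Seltzer, M., and Rudin, C. ArborEnum: Decision tree Rashomon sets over continuous features. arXiv:2608.04310, 2026b.
- Hirahara, S. and Ohsaka, N. Optimal PSPACE-hardness of approximating $q$-CSP reconfiguration. arXiv:2607.28099, 2026.
- Hyafil, L. and Rivest, R. Constructing optimal binary decision trees is NP-complete. *Information Processing Letters*, 1976.
- Koch, C., Strassle, C., and Tan, L.-Y. Superconstant inapproximability of decision tree learning. arXiv:2407.01402, 2024.
- Lengauer, T. and Tarjan, R. Asymptotically tight bounds on time-space trade-offs in a pebble game. *Journal of the ACM*, 1982.
- Sethi, R. and Ullman, J. The generation of optimal code for arithmetic expressions. *Journal of the ACM*, 1970.
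- Stockmeyer, L. and Meyer, A. Word problems requiring exponential time. STOC, 1973.
- Xin, R., Zhong, C., Chen, Z., Takagi, T., Seltzer, M., and Rudin, C. Exploring the whole Rashomon set of sparse decision trees. NeurIPS, 2022.

## Appendix A. Theoretical Results

### A.1 Proofs of Claims

**Lemma A.1 (Trapping the refinement).** *Suppose a split passes at budget $B$. If $\alpha\le P(L)$, $\beta\le P(R)$, $F_L(B-\beta)\ge\alpha$ and $F_R(B-\alpha)\ge\beta$, then its limit pair satisfies $a\ge\alpha$ and $b\ge\beta$.*

*Proof.* We have $b_0\ge\beta$. By monotonicity, $b_{i-1}\ge\beta$ implies $a_i\ge\alpha$, which implies $b_i\ge\beta$. ∎

#### Proof of Theorem 3.1

By induction, $U(u)\ge o(u)$. We show that every budget $B\ge U(u)$ recovers the subtree of $t$ at $u$. This is clear at a leaf.

At an internal node the split passes, and by symmetry we may suppose $B\ge U_{LR}$. The left final budget is at least $B-P(R)\ge U(L)$, so the left subtree is returned and $a\le o(L)$. The right final budget is then at least $B-o(L)\ge U(R)$, so the right subtree is returned too.

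For the other inequality, let $\beta$ be the maximum of $P(L)+P(R)$ over the splits of $t$, or $0$ if $t$ is a leaf. Child budgets never exceed the parent budget, so $B^*(t)\ge\max\{\beta,\mathrm{Obj}(t)\}$. Let $k_u$ count the leaves of $t$ below $u$. It suffices to prove

$$U(u)\le o(u)+\tfrac{\beta}{2}(1+\log_2k_u).$$

Use induction. The bound holds at leaves. At an internal node it holds for $P(L)+P(R)$, since $k_u\ge2$, and for $U(R)+o(L)$ and $U(L)+o(R)$. For the remaining terms, bound the minimum by the average and use $k_Lk_R\le k_u^2/4$:

$$\min\{U(L)+P(R),\,U(R)+P(L)\}\le o(u)+\tfrac{\beta}{4}\bigl(2+\log_2(k_Lk_R)\bigr)+\tfrac\beta2\le o(u)+\tfrac\beta2(1+\log_2k_u).\qquad∎$$

#### Proof of Theorem 3.5

A *script* for $u$ has one of three forms.

1. The instruction "use the proxy". Its value is $P(u)$.
2. A leaf. Its value is the leaf's objective.
3. A split with a list of scripts, each for one of the two children. The children start with current values $P(L)$ and $P(R)$. Each listed script replaces its child's current value by its own value. The value of the whole script is the sum of the two final current values.

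Scripts of the first two forms are *valid at $B$* if their value is at most $B$. A split script is valid at $B$ if the split passes and each listed script is valid at $B$ minus the other child's current value. Validity persists when $B$ increases. The size of a script is its total number of nodes.

If a script is valid at $B$, then $F_u(B)$ is at most its value. For a split script, moreover, the limit pair $(a,b)$ is coordinatewise at most every current pair. Both facts follow by induction. For example, if $b\le b'$ and a left script of value $a'$ is valid at $B-b'$, then $a=F_L(B-b)\le F_L(B-b')\le a'$.

The *staircase* of a passing split is the polygonal path through $(a_0,b_0),(a_1,b_0),(a_1,b_1),\dots$ By (1) and monotonicity, every real point $(\alpha,\beta)$ on it satisfies

$$F_L(B-\beta)\le\alpha,\qquad F_R(B-\alpha)\le\beta,\qquad \alpha+\beta\le B. \tag{2}$$

**Lemma A.2 (Shortening the refinement).** *Fix $\kappa>0$.*

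*(i) If $F_u(B)\le m\le B$, some script of value at most $m$ is valid at $B+\kappa\log_2n_u$ and has size at most $n_u^3\,2^{(B-m)/\kappa}$.*

*(ii) If $(\alpha,\beta)$ lies on the staircase of a split passing at $B$, there is such a script for $m=\alpha+\beta$ that uses this split and has final current pair at most $(\alpha,\beta)$.*

*Proof.* Induct on $n_u$. We first derive (i) from (ii). If a leaf attains $F_u(B)$, use it. If a split attains it and $P(L)+P(R)\le m$, use that split with an empty list. Otherwise its staircase has a point with coordinate sum $m$, and (ii) applies.

For (ii), property (2) is symmetric in the children, so assume $n_R\le n_L$. Put

$$\rho=n_R/n_u\le\tfrac12,\qquad \eta=\kappa\log_2(1/\rho),\qquad \alpha_i=\alpha+i\eta.$$

Let $I$ be the least positive integer with $\alpha_I\ge P(L)$. Put $\beta_0=\beta$. For $0<i<I$, choose a staircase point $(\alpha_i,\beta_i)$. It precedes $(\alpha,\beta)$, so $\beta_i\ge\beta$.

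For $i=I-1,\dots,0$, append two scripts given by (i) and (2). The first is for $F_R(B-\alpha_i)\le\beta_i$, and the second is for $F_L(B-\beta_i)\le\alpha_i$.

Before round $i$, the left current value is at most $\alpha_{i+1}$. The budget available to the right child is therefore at least

$$B+\kappa\log_2n_u-\alpha_{i+1}=B-\alpha_i+\kappa\log_2n_R,$$

which is what its script needs. The left child then has at least $B-\beta_i+\kappa\log_2n_u$, which also suffices.

In round $i$, both scripts have budget minus target equal to $B-\alpha_i-\beta_i\le B-m-i\eta$. Since $2^{-\eta/\kappa}=\rho$, the total size is at most

$$1+n_u^3\,2^{(B-m)/\kappa}\,\frac{(1-\rho)^3+\rho^3}{1-\rho}.$$

The fraction is at most $(1-\rho)^2+\rho^2\le1-\rho$. As $\rho n_u^3\ge1$, the claimed bound follows. ∎

A certificate contains one split script for each internal node of $t$, using that node's split. The verifier checks $\mathrm{Obj}(t)\le B$ and descends $t$. At an internal node with budget $x$, it checks validity, obtains the final current pair $(a',b')$, and passes $x-b'$ and $x-a'$ to the children. At a leaf, it checks that the objective fits the budget. These budgets never exceed the true final budgets, so acceptance implies recovery.

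Now write $B^*=B^*(t)$. If $B^*=0$, empty lists suffice. If $n=1$, then $t$ is a leaf. Otherwise put $\kappa=\delta B^*/\log_2n$.

Let $B_u\le B^*$ be the final budget of $u$ in the run with root budget $B^*$. Apply Lemma A.2(ii) to the limit pair at each internal node of $t$. By induction from the root, the verifier has budget at least $B_u+\delta B^*$ at $u$, so it accepts. There are fewer than $n$ scripts, each of size at most $n^3\,2^{B^*/\kappa}=n^{3+1/\delta}$. ∎

#### Games

A *game* has finitely many positions, one of which is the start. The sink $\bot$ has price $0$, and every other position $s$ has a positive integer price $p(s)$. A move $e:s\to(s',s'')$, with $s\ne\bot$, has an integer toll $\tau(e)\ge0$. The moves form no directed cycle. We abbreviate $s\to(\bot,s')$ to $s\to s'$. Tolls are zero unless specified.

Some pairs of moves *conflict*. A *state* is a position together with the moves on the path leading to it. A move is *legal* in a state if it leaves that position and conflicts with no move on that path.

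A *play* is a binary tree grown from the start by legal moves. Its cost is the sum of its tolls and the prices of its leaves. An *address* is a word over $\{L,R\}$ that locates a node in some play when conflicts are ignored. The *size* of a game is its number of positions, moves and addresses, plus its largest price and toll.

For a state $s$ and $x\ge p(s)$, define $V_s(x)$ as the minimum of $p(s)$ and the numbers $\tau(e)+a+b$. Here $e:s\to(s',s'')$ ranges over legal moves with $\tau(e)+p(s')+p(s'')\le x$. The pair $(a,b)$ is the limit of (1) at budget $x-\tau(e)$, with $p,V$ in place of $P,F$.

By induction, $V_s$ is nonincreasing, depends only on $\lfloor x\rfloor$, and equals the cost of a play from $s$. Lemma A.1 applies unchanged. We write $V$ for the value at the start.

**Theorem A.3 (Realizing a game).** *Assume the lower-bound setting. We are given a game with exactly one zero-cost play, that play, and integers $p(\mathrm{start})\le B<B'$. In time polynomial in $B'$ and the size of the game, one can construct an instance $(D,d,t)$ such that:*

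*(a) if $V(B)=0$, the instance is complete;*

*(b) if $V(B'-1)>0$, it is $\sigma$-empty for every $\sigma<B'/(B+1/2)$.*

*If the game has $\mathsf A$ addresses and the longest has length $\mathsf h$, then $d=O(\mathsf h+1)$ and $\mathsf A\le|t|=O(\mathsf A d)$. Both conclusions persist if every sample is replicated the same number of times.*

The proof is in Appendix A.2.

#### Proof of Theorem 3.3

Take a CNF formula with $m$ clauses, an integer $h\ge2$, and $H=(h+1)^2$. The positions $T_0,\dots,T_h,C_1,\dots,C_m$ all have price $H$. The start is $T_h$, and $C_{m+1}=\bot$. The moves are:

- $T_i\to(T_{i-1},T_{i-1})$ for $i\ge1$, and $T_0\to\bot$;
- $T_i\to C_1$ with toll $1$, for every $i$;
- one move $C_j\to C_{j+1}$ for each literal of clause $j$.

Moves for complementary literals conflict. The only zero-cost play is the full binary expansion through the $T_i$.

**Satisfiable case.** Following true literals gives $V_{T_i}(x)\le1$ for $x\ge H+1$. We claim $V_{T_i}(2H+1+i)=0$, which is clear for $i=0$. For $i\ge1$, both children of the branching move have final budget at least $H+1$. Both limit values are thus at most $1$, so both final budgets are at least $2H+i$. By induction, both limit values are $0$. Hence $V(B)=0$ for $B=2H+h+1$.

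**Unsatisfiable case.** Every play from $C_1$ costs $H$. We claim $V_{T_i}(x)=H$ for $H\le x<(i+1)H$, which is vacuous for $i=0$. For $i\ge1$, the move to $C_1$ does not help. If the branching move passes, then $H\le x-H<iH$. Induction and Lemma A.1 bound its limit pair below by $(H,H)$, so it does not help either. Hence $V(B'-1)>0$ for $B'=(h+1)H$.

Since $h(h+3/2)<2H$, we have $h/2<B'/(B+1/2)$. Theorem A.3 gives a complete instance in the first case and an $h/2$-empty instance in the second.

The game has $O(2^hm)$ addresses, each of length $O(h+m)$. Therefore $\log_2|t|\le h+O(\log(h+m))$. Take $h=\lceil C\log_2(m+1)\rceil$ for a sufficiently large constant $C=C(\zeta)$. The reduction is then polynomial, and $h/2\ge(1/2-\zeta)\log_2|t|$. ∎

#### Proof of Theorem 3.4

The recursion (1) has depth at most the number of features and stores polynomially many bits per level. The proxy runs in polynomial time. Final budgets, and hence recovery of a given tree, can therefore be computed in polynomial space.

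For hardness, take a quantified formula whose variables $X_1,\dots,X_q$ range over $\{1,\dots,A\}$, with $X_1$ universal. Its matrix is a disjunction of terms, and each term is a conjunction of conditions on single variables. Deciding truth is PSPACE-hard for $A=2$ (Stockmeyer and Meyer, 1973, by complementation).

Create positions $Q_1,\dots,Q_{q+1}$, with start $Q_1$. The price of $Q_i$ is

$$p_i=1+2\,\#\{j\ge i: X_j\text{ is universal}\}.$$

For each term there is a move $Q_{q+1}\to\bot$. It conflicts with every move, defined below, that assigns a value violating the term.

If $X_i$ is existential, there is a move $Q_i\to Q_{i+1}$ assigning each of its possible values.

If $X_i$ is universal, write $p=p_i\ge3$. Create positions $S_1=Q_i,S_2,\dots,S_{A+1}$ of price $p$, positions $M_1,\dots,M_A,K'$ of price $p-1$, and a position $K$ of price $1$. For $1\le j\le A$, the moves are

$$S_j\to(K,M_j),\qquad M_j\to S_{j+1},\qquad M_j\to Q_{i+1}\ \ (\text{toll }1,\text{ assigning }X_i=j),$$

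together with $K\to K'$, $K'\to\bot$ and $S_{A+1}\to\bot$. The position $K$ acts as a lock: $V_K(x)=1$ for $1\le x<p-1$, and $V_K(x)=0$ for $x\ge p-1$.

We claim that $V_{Q_i}(p_i)=0$ exactly when the remaining formula is true under the assignments on the path. This holds for $i=q+1$, and the existential step is immediate.

For the universal step, consider $S_j$ at budget $p$. Its move passes. With budget $p-1$, the position $M_j$ cannot move to $S_{j+1}$. It can move to $Q_{i+1}$, which then has budget $p-2=p_{i+1}$.

- Suppose the formula is false for $X_i=j$. Then $V_{M_j}(p-1)\ge2$ and $V_K(p-2)=1$. Lemma A.1 bounds the limit pair below by $(1,2)$, so $V_{S_j}(p)>0$.
- Suppose it is true for $X_i=j$. Then $V_{M_j}(p-1)=1$, so $K$ receives budget at least $p-1$ and drops to $0$. The final budget of $M_j$ is therefore $p$. Because the assigning move has a toll, $V_{S_j}(p)=0$ exactly when $V_{S_{j+1}}(p)=0$.

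Since $V_{S_{A+1}}(p)=0$, the claim follows.

There is exactly one zero-cost play: it passes through $S_1,\dots,S_{A+1}$ for the variable $X_1$ and opens every lock. The game has $O(qA)$ addresses. Apply Theorem A.3 with $B=p_1\le2q+1$ and $B'=B+1$. A true formula gives a complete instance, and a false formula gives a $\sigma$-empty instance for every

$$\sigma<1+\frac1{4q+3}. \tag{3}$$

Finally, replicate the samples until $n^{-c}<1/(4q+3)$. ∎

#### Proof of Theorem 3.6

Let $\delta\le1/8$ and $q=\lfloor1/(8\delta)\rfloor\ge1/(16\delta)$. Then $\sigma=1+\delta$ satisfies (3).

Divide the $N$ variables of a 3-CNF formula into $q$ groups. Treat each group as a universal variable with $A=2^{\lceil N/q\rceil}$ values. Use one term for each clause, saying that the clause is violated. The quantified formula is true exactly when the 3-CNF formula is unsatisfiable.

The preceding reduction has running time and output length at most $2^{C\delta N}\mathrm{poly}(N)$, where $C$ does not depend on $\delta$. The algorithm in the statement would therefore certify unsatisfiability in time $2^{C(\delta+c)N}\mathrm{poly}(N)$. This contradicts NETH for $c=c_0/(4C)$ and $\delta_0=\min\{c,1/8\}$. ∎

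#### Proof of Proposition 3.2

Use positions $Y_1,\dots,Y_N,Z$ of price $1$, with start $Y_1$ and $Y_{N+1}=\bot$. The moves are $Y_i\to(Z,Y_{i+1})$ and $Z\to\bot$. Since $V_Z(1)=0$, induction gives $V(2)=0$.

Apply Theorem A.3 with $B=2$ and $B'=3$. Then $d=O(N)$ and $|t|=O(Nd)$. The construction also has $d\ge N$. In the units of Appendix A.2, inequality (6) gives $B^*(t)\le B_0\le5\Lambda/2$. The frontier cut at the move from $Y_N$ contains $N$ copies of $Z$, each with proxy value at least $\Lambda$ by Lemma A.6. ∎

### A.2 Additional Theorems and Proofs

This section proves Theorem A.3. All polynomial bounds refer to $B'$ and the size of the game, and may depend on the fixed parameters $\ell,\gamma,\varepsilon$.

#### Preparing the Game

Fix an integer $\Lambda\ge\max\{2(\ell+3+2\varepsilon),\,(\ell+1)/\varepsilon\}$, and multiply all prices and tolls by $\Lambda$. Add a new start with one toll-free move to the old start. Its price is

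$$p_0=\left\lceil\frac{\Lambda B+\ell+1}{1+\varepsilon}\right\rceil\le\Lambda B.$$

Call this game $\mathcal G$. From now on, $V$ refers to $\mathcal G$. Hypothesis (a) gives $V(\Lambda B)=0$. Hypothesis (b) gives $V(x)\ge1$ for $p_0\le x<\Lambda B'$.

To defeat lookahead, replace each $s\ne\bot$ by positions $s^0,\dots,s^\ell$ with prices $p(s)+i$ and toll-free moves $s^i\to s^{i+1}$. The original moves now leave $s^\ell$ and enter positions with superscript $0$, or $\bot$. Call the result $\mathcal G'$. It has a unique zero-cost play and $O(\mathsf A)$ addresses.

Fix a polynomially bounded integer $W$ that exceeds both $\Lambda B'$ and one plus the cost of every play of $\mathcal G'$.

#### Features

The *skeleton* is the full binary tree whose internal nodes are the addresses of $\mathcal G'$. We call these *choice nodes*, and we call its leaves *terminals*. Let $d$ be the largest terminal depth plus $\ell+2$. For a terminal $w$ at depth $|w|$, put $r_w=d-|w|-1$.

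Each choice node $u$ has a variable $x_u$. Each terminal $w$ has variables $x_w,z_{w,1},\dots,z_{w,r_w}$.

Define a function $\varphi$ as follows. Descend the skeleton, going left at $u$ when $x_u=1$. At the terminal $w$ reached, output $+1$ if $x_w=\bigwedge_i z_{w,i}$, and $-1$ otherwise.

Each terminal variable is one feature. Each choice variable has several features, its *copies* $x_{u,e}$. There is one for every move $e$ of $\mathcal G'$ and one for the symbol $e=\mathrm{stop}$. Splitting on $x_{u,e}$ at $u$ is called *choosing $e$*.

A sample is *plain* if all copies of each variable agree and its label is $\varphi$. A sample is *special* if its label is $+1$ and all its $z$-features equal $1$. Unspecified features below are zero.

#### Samples

The dataset $D_0$ has four parts.

**Guards.** For each terminal $w$ and $\xi\in\{0,1\}$, take a plain point $\omega_{w,\xi}$ routed to $w$, with $x_w=\xi$ and all $z_{w,i}=1$. Set the variables in each subtree hanging off its path so that this subtree evaluates to the opposite label. This is possible because the subtrees use disjoint variables.

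Flipping any one of the $d$ variables evaluated on $\omega_{w,\xi}$ then flips $\varphi$. Include the point and these $d$ plain neighbors, each with multiplicity $W$.

**Charges.** A charge at a choice node $u$ has a weight. It also has a set of allowed choices at each node on the path from the root to $u$, including $u$.

Represent it by a special point whose multiplicity is the weight. On this path, the copy $x_{v,e}$ directs the point toward the left child of $u$ exactly when $e$ is allowed at $v$. Set $x_w=0$ for the terminals in the left subtree of $u$, and $x_w=1$ for all other terminals.

Every charge requires that no strict ancestor of $u$ chose stop. The parent's choice determines a position $s$ at $u$; at the root, $s$ is the start. For each possible choice of the parent, include these charges:

- weight $p(s)$ for choosing stop at $u$;
- weight $\tau(e)$ for choosing a move $e$ that leaves $s$;
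- weight $W$ for choosing any other move.

Also include a charge of weight $W$ for each conflicting pair of moves placed at $u$ and at a strict ancestor. There are polynomially many charges.

**Steering points.** For each choice node $u$, take a special point with every terminal variable $x_w$ equal to $1$. All copies at the strict ancestors of $u$ direct it toward $u$. At $u$, only $x_{u,\mathrm{stop}}$ equals $1$. Its multiplicity is $W'$.

**Guides.** A *cell* is a pair $(w,\xi)$, regarded as a child of the terminal $w$, on the left if $\xi=1$. Let $N$ be the number of cells. For a skeleton node $v$, let $N_v$ count the cells below $v$, and let $\lambda_v$ be the fraction of them on its left.

Define a distribution $\mu_0$ on plain samples:

1. Choose a uniform cell $(w,\xi)$ and set the variables on its path accordingly.
2. With probability $1/2$, set all $z_{w,i}$ to $1$. Otherwise set exactly one of them, chosen uniformly, to $0$.
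3. Draw an independent uniform $\Theta\in[0,1]$. Set each remaining $x_v$ to $\mathbf 1[\Theta\le\lambda_v]$, and each remaining $z_{w',i}$ to $\mathbf 1[\Theta\le1-1/(2r_{w'})]$.

The support has polynomial size, and the label $y$ has mean zero in every cell.

For each skeleton node $v$, define a function on cells by

$$h_v=\frac{x_v-\lambda_v}{\sqrt{N_v\lambda_v(1-\lambda_v)}}\ \text{ below }v,\qquad h_v=0\ \text{ elsewhere}.$$

These Haar functions are orthonormal for the counting measure. Put $\psi=\sum_vh_v$, so that $|\psi|\le N$. For a small $\theta>0$, define the distribution

$$\mu=(1+\theta y\psi)\,\mu_0 .$$

Include each point of its support with a positive multiplicity within $2$ of $W''$ times its probability. Lemma A.5 chooses $1/\theta$, $W'$ and $W''$, in this order, all polynomially bounded.

**Leaf penalty.** The dataset $D$ consists of $\nu$ copies of $D_0$, for any integer $\nu>(1+\varepsilon)\gamma|D_0|$. Dividing objectives and budgets by $\nu$ gives the problem on $D_0$ with penalty $\gamma/\nu$. We work in these units.

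Put $g(u)=(\gamma/\nu)n_u$. This quantity is additive over splits and bounds the total leaf penalty of any tree for $u$. It also satisfies $(1+\varepsilon)g(u)<1$.

#### Accurate Trees Follow the Skeleton

A subproblem is *regular at $u$* if it is reached by splitting on a copy of $x_v$ at each strict ancestor $v$ of the skeleton node $u$. A tree is *good* if it makes fewer than $W$ errors.

**Lemma A.4 (Rigidity).** *On a regular subproblem at a choice node $u$, every good tree first splits on a copy of $x_u$. On a regular subproblem at a terminal $w$, every good tree queries exactly $x_w,z_{w,1},\dots,z_{w,r_w}$ along the path of each $\omega_{w,\xi}$. It misclassifies exactly those special points that have $x_w=0$.*

*Proof.* Let $w$ be a terminal at or below the current node $u$. The subproblem contains $\omega_{w,\xi}$ and its neighbors for the $d-|u|$ variables evaluated from $u$ onward. A good tree classifies all of them correctly. The path of $\omega_{w,\xi}$ must therefore query a feature of each of these variables. The remaining depth is $d-|u|$, so it queries nothing else.

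At a choice node, apply this to one terminal on each side. The only variable common to the two paths is $x_u$. At a terminal, a special point agrees with $\omega_{w,x_w}$ on all the queried features, so it receives the same prediction. ∎

A *canonical* tree makes some choice at every choice node. At each terminal it queries $x_w$ and then the $z_{w,i}$, stopping at the first zero. It classifies every plain sample correctly.

By Lemma A.4, a good tree makes no errors on steering points. It misclassifies a charge point exactly when all the conditions of that charge hold. The same is true of canonical trees.

#### Controlling the Proxy

**Lemma A.5 (Information gain).** *Polynomially bounded $1/\theta,W',W''$ can be chosen so that the following hold.*

*(i) On a regular subproblem at a choice node $u$, the unique feature of maximum gain is $x_{u,\mathrm{stop}}$.*

*(ii) Start from a regular subproblem at a terminal $w$, and fix any set of the $z_{w,i}$ to $1$. Then $x_w$ uniquely maximizes gain. If $x_w$ is also fixed and some $z_{w,i}$ is unfixed, every maximizer is an unfixed $z_{w,i}$.*

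*Proof.* **Gains at skeleton nodes.** We first compute under $\mu$. Subscript $0$ denotes expectations under $\mu_0$.

Let $E$ be the event that the cell lies below $u$ and that a variable $X$ takes a given value. Then $\mathbb E_0[y\mathbf 1_E]=0$. Indeed, within a cell, $y$ is balanced and independent of $X$, unless $X$ is a $z$-variable of that cell's terminal. In that case, the contributions of the terminal's two cells cancel. Consequently,

$$\mathbb E_\mu[y\mid E]=\theta\,\mathbb E_0[\psi\mid E]+O(\theta^2N^2). \tag{4}$$

A sign with mean $\bar y$ has entropy $\ln2-\bar y^2/2+O(\bar y^4)$. A variable $X$ that is not constant at $u$ therefore has gain

$$\frac{\theta^2}{2}\cdot\frac{\mathrm{Cov}_0(\psi,X\mid u)^2}{\mathrm{Var}_0(X\mid u)}+O(\theta^3N^3). \tag{5}$$

If $X=x_v$ with $v$ at or below $u$, then on the cells below $u$,

$$\mathbb E_0[x_v-\lambda_v\mid\text{cell}]=\sqrt{N_v\lambda_v(1-\lambda_v)}\;h_v .$$

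By orthonormality, the covariance in (5) is $\sqrt{N_v\lambda_v(1-\lambda_v)}/N_u$. The variance is $\lambda_v(1-\lambda_v)$, so their ratio in (5) is $N_v/N_u^2$.

Every other variable has the same conditional mean in all cells below $u$, so its covariance is zero. For a sufficiently small inverse-polynomial $\theta$, the variable $x_u$ thus wins by at least $\theta^2/(4N^2)$. This also covers a terminal at which nothing has been fixed.

**Gains inside a terminal.** Here we compute under $\mu_0$. Suppose some $z_{w,i}$ is fixed to $1$ and $x_w$ is free. The conjunction then has probability at least $1/2+1/(4r_w)$, so $x_w$ has at least inverse-polynomial gain. Every other variable is independent of $y$, because $x_w$ is an independent fair bit.

Suppose instead that $x_w$ is fixed. An unfixed $z_{w,i}$ is zero with probability at least $1/(2r_w)$, and this forces the conjunction to be false. The conjunction is true with probability at least $1/2$. So $z_{w,i}$ has at least inverse-polynomial gain, while all variables outside the conjunction have gain zero.

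All these subproblems have at least inverse-polynomial probability. Entropy on a fixed alphabet changes by $O(\sqrt{\Delta})$ under a perturbation of total variation $\Delta$. The winners therefore persist under $\mu$ for a sufficiently small inverse-polynomial $\theta$.

For the same reason, once $W'$ is fixed, a sufficiently large polynomial $W''$ preserves all the comparisons in $D_0$. This proves (ii). It also shows in (i) that every maximizer is a copy of $x_u$.

**Choosing among copies.** The mean of $\psi$ on the left of $u$ exceeds its mean on the right by

$$\bigl(N_u\lambda_u(1-\lambda_u)\bigr)^{-1/2}\ge2/\sqrt N.$$

Apply (4), with $\theta$ small and $W''$ large. However the special points are divided between the two sides, both positive-label fractions lie in $[1/3,2/3]$. The left fraction exceeds the right by at least $\theta/(4\sqrt N)$.

Consider the sum, over the two sides, of sample count times label entropy. Maximizing gain means minimizing this sum. Its derivative in one side's positive count is $-\ln f$, where $f$ is that side's positive fraction. Moving a special sample from right to left therefore decreases the sum by at least $\theta/(4\sqrt N)$. Moving one in either direction changes the sum by at most $\ln3$.

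Two copies of $x_u$ differ only on charge points and on the steering point of $u$. Only the stop copy sends that steering point left. Choose $W'$ larger than $4\sqrt N\ln3/\theta$ times the total weight of the charges. The stop copy then wins strictly. ∎

For a regular subproblem $u$, let $c(u)$ be the weight of its charge points that belong to a strict ancestor having $u$ in its left subtree. Every good tree for $u$ makes at least $c(u)$ errors.

Call $u$ *live* if all choices above it were legal moves. It then corresponds to a state $s$ of $\mathcal G'$ and lies at a choice node. Call $u$ *dead* if the choices above it consist of legal moves, then a stop, then anything.

At a live subproblem, the charges give

$$c(L)+c(R)-c(u)\ \begin{cases}=p(s)&\text{for stop},\\=\tau(e)&\text{for a legal move }e,\\ \ge W&\text{for an illegal move}.\end{cases}$$

No further charge is incurred at a dead subproblem. By Lemma A.4, at a live subproblem, every tree starting with something other than stop or a legal move has at least $W$ errors.

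**Lemma A.6 (Proxy values).** *For every $j\le\ell$, we have $P_j(u)\le c(u)+p(s)+g(u)$ if $u$ is live at $s$, and $P_j(u)\le c(u)+g(u)$ if $u$ is dead. If $u$ is live at $s^i$, then*
$$P_{\ell-i}(u)\ge c(u)+p(s^i).$$

*Proof.* By Lemma A.5, the greedy proxy does at least as well as the canonical tree that always chooses stop. Comparing with leaves and using the exact shallow solver can only improve it. This gives both upper bounds for $j=0$.

Also $P_j\le P_{j-1}$, by induction on depth. The split chosen by $P_j$ scores no worse than the one chosen by $P_{j-1}$, and recursion does not increase the scores of its children. This is the argument of Theorem A.13 of Heile et al. (2026a). The upper bounds follow for all $j$.

For the lower bound, use downward induction on $i$. Choice nodes have remaining depth at least $\ell+3$, so the exact solver is not invoked at them. For $i=\ell$, the greedy proxy chooses stop by Lemma A.5.

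For $i<\ell$, the proxy $P_{\ell-i}$ scores splits using $P_{\ell-i-1}$. Stop scores at most $c(u)+p(s^i)+g(u)$. By induction, the only legal move scores at least $c(u)+p(s^i)+1$. Every other split scores at least $W$. So this proxy also chooses stop.

A tree beginning with stop has at least $c(u)+p(s^i)$ errors, and a leaf has at least $W$. ∎

In particular, $p_0\le P(\mathrm{root})\le p_0+g(\mathrm{root})$. The choices of $p_0$ and $\Lambda$ then give

$$\Lambda B+\ell+1\le B_0\le\Lambda(B+\tfrac12). \tag{6}$$

#### PRAXIS Simulates the Game

At a live subproblem $u$, subtract $c(u)$ from objectives, proxy values and budgets, and call the results *net*. At a legal move $e$, the net objective is $\tau(e)$ plus the children's net objectives. A child's net budget is the parent's net budget, minus $\tau(e)$, minus the sibling's net value. This is the recursion of the game, with net proxy values in place of prices.

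**Lemma A.7 (Simulation).** *Let $u$ be live at $s^0$, or at $s=\bot$, for a state $s$ of $\mathcal G$.*

*(i) Suppose the budget is at least $P(u)$ and less than $W$. If the net budget is $x$, every returned tree has net objective at least $V_s(x)$.*

*(ii) If $x\ge p(s)$ and the net budget is at least $x+\ell+g(u)$, some returned tree has net objective at most $V_s(x)+g(u)$.*

*Proof.* Induct from the sink. At $\bot$, both statements follow because good trees have nonnegative net objective and the net proxy value is at most $g(u)$.

(i) A returned tree is good. Follow it through $s^0,\dots,s^\ell$. The side subtrees have nonnegative net objective. If the tree stops at one of these positions, its net objective is at least $p(s)\ge V_s(x)$.

Otherwise it reaches $s^\ell$ with net budget $x'\le x$ and makes a legal move $e:s\to(s',s'')$ whose split passes. By Lemma A.6, the children's net proxy values are at least their prices. So $e$ also passes in $\mathcal G$ at budget $x$. Let $(a,b)$ be its limit pair there. This pair is at most the pair of net proxy values.

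By induction, the left child at net budget $x'-\tau(e)-b$ has net value at least

$$V_{s'}(x'-\tau(e)-b)\ge V_{s'}(x-\tau(e)-b)=a.$$

The symmetric statement holds on the right. Lemma A.1 bounds the net limit pair of PRAXIS below by $(a,b)$. The tree's net objective is therefore at least $\tau(e)+a+b\ge V_s(x)$.

(ii) If $V_s(x)=p(s)$, the proxy's own tree suffices. Otherwise let a move $e$ attain $V_s(x)$.

Each move $s^i\to s^{i+1}$ passes, by Lemma A.6. Its side subtree at $\bot$ costs at most its own allowance $g$. By additivity of $g$, we reach the subproblem $u'$ at $s^\ell$ with net budget at least $x+\ell+g(u')$. The split for $e$ passes there.

Let $(a_i,b_i)$ be the sequence (1) for $e$ in the game. We claim that the corresponding net values of PRAXIS are at most $a_i+g(L)$ and $b_i+g(R)$. This holds for $i=0$ by Lemma A.6.

If the right value is at most $b_{i-1}+g(R)$, the left net budget is at least

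$$\bigl(x-\tau(e)-b_{i-1}\bigr)+\ell+g(L).$$

The induction hypothesis gives a left value of at most $a_i+g(L)$. The right step is symmetric. Passing to the limit and adding the side subtrees proves (ii). ∎

#### Completing the Proof of Theorem A.3

**The optimal tree.** Let $t$ be the canonical tree that follows the zero-cost play of $\mathcal G'$ and chooses stop everywhere else. It has no errors. Since $(1+\varepsilon)g(\mathrm{root})<1$, every member of $\mathcal R$ has no errors.

By Lemma A.4, every error-free tree follows the skeleton and spells the same zero-cost play. At a terminal $w$, suppose it queries $j$ of the $z$-variables before $x_w$. Each of the first $j$ zero-branches contains guides of both labels, so it needs two leaves. Each branch of $x_w$ needs $r_w-j+1$ leaves. The total is at least $2r_w+2$, which $t$ attains.

Thus $t$ is optimal. Its size is $\sum_w(2r_w+2)$, which gives the stated bounds on $|t|$.

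**Part (b).** By (6), $\sigma B_0<\Lambda B'<W$. By monotonicity, we may assume that the budget is at least $P(\mathrm{root})$. Lemma A.7(i) shows that every returned tree has objective at least $1$. Members of $\mathcal R$ have objective less than $1$, so none is returned.

**Part (a).** By (6) and Lemma A.7(ii), PRAXIS returns an error-free tree $t^\circ$. Let $t'$ be any error-free tree. We show that $t'$ is returned too.

First, $P(u)\le g(u)$ at every node $u$ of $t'$ below a stop. At regular subproblems this is Lemma A.6, with $c(u)=0$. Inside a terminal $w$ there are two cases.

- On the paths of $\omega_{w,0}$ and $\omega_{w,1}$, Lemma A.5(ii) shows that the greedy proxy finishes without error.
- At every other node, some $z_{w,i}$ is fixed to zero. Only plain samples remain, and $x_w$ determines their label. If the subproblem is not already pure, its remaining depth is positive because $t'$ has no errors. The greedy proxy then finds a perfect split.

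Now descend $t'$, maintaining that the final budget at each node $u$ is at least $g(u)$. This holds at the root.

At a move of the zero-cost play, $t'$ and $t^\circ$ have the same split. It passes, and the subtrees of $t^\circ$ bound its limit pair by $(g(L),g(R))$. At a stop or below one, the proxy bounds just proved show that the split passes, with the same bound on its limit pair. In either case, additivity of $g$ gives the children final budgets at least $g(L)$ and $g(R)$.

The subtree of $t'$ at any node $u$ has objective at most $g(u)$, so it fits its budget. Hence $t'$ is returned, and PRAXIS returns all of $\mathcal R$. ∎
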